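\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf On Linear Tests for the Definiteness of the Weighted Laplacian\\ and the Robustness of Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the Laplacian of a connected, undirected, positively weighted graph on $n$ nodes stays positive semi-definite after negative edges are added. For one negative edge the answer is a single linear inequality, given by effective resistance. We show that $O(n/\eps^2)$ linear inequalities, which depend only on the positive graph, decide the question for every number, placement and magnitude of negative edges, up to a factor $(2+\eps)\ln n$ in the magnitudes. The same inequalities bound the number of negative and zero eigenvalues. The factor is nearly optimal, since on certain trees every polynomial-size system of linear inequalities in the magnitudes loses $\Omega(\log n/\log\log n)$. As a consequence, the robustness margin of a consensus network can be approximated within $O(\log n)$ in polynomial time for every compact set of negative perturbations over which linear functions can be maximized efficiently. This includes an adversary who chooses any $k$ edges, a case in which no constant factor is attainable under the Small-Set Expansion Hypothesis unless $\mathrm{P}=\mathrm{NP}$.
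\end{abstract}

\section{Introduction}

The weighted graph Laplacian governs resistor networks, the linearized dynamics of power grids and coupled oscillators, and the consensus protocols used in multi-agent systems \cite{Mesbahi}. In these settings, stability or passivity comes down to the definiteness of the Laplacian. Positive edge weights guarantee it. Antagonistic links, faults and attacks produce negative weights, and the outcome then depends on where these weights are and how large they are.

Zelazo and B\"urger \cite{ZB14} settled the case of one negative edge. The Laplacian is positive semi-definite exactly when the magnitude of that edge, multiplied by the effective resistance between its ends, is at most one. The same test applies edge by edge when the negative edges use disjoint parts of the positive graph. Other proofs appear in \cite{CKG}, consequences for robust consensus in \cite{ZB17}, and topological bounds on the signature in \cite{BD}. For negative edges in arbitrary position, exact criteria are known in terms of multiport resistance matrices, Kron reduction and effective conductances between sets of nodes \cite{Chen21,Song}.

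These general criteria lose two features of the one-edge test. That test is \emph{linear} in the negative weight, and it is prepared \emph{in advance} from the positive graph. The worst place for one negative edge can therefore be found by inspection. A matrix criterion must be checked again for each placement, and $k$ negative edges can be placed on $m$ vulnerable links in $\binom mk$ ways. Effective resistances determine the worst case only within a factor $k$. General algorithms for sparse principal components improve this to $\min\{\sqrt k,m^{1/3}\}$ \cite{CPR}, which is still polynomial.

We show that both features can be kept for arbitrary negative edges, at a logarithmic price. Every connected positive graph on $n$ nodes has $O(n)$ \emph{test potentials} with the following property. If the negative edges have more energy than the positive edges on some test potential, the Laplacian is of course not positive semi-definite. If they have less than a fraction $1/(3\ln n)$ of that energy on every test potential, the Laplacian is positive semi-definite with a simple zero eigenvalue (Theorem \ref{thm:main}). In the worst case over graphs, this factor is optimal up to $O(\log\log n)$ among all polynomial-size systems of linear inequalities in the negative weights (Theorem \ref{thm:lower}). Because the tests are linear, an approximate worst-case analysis over any set of negative perturbations reduces to $O(n)$ linear optimizations. For attacks on $k$ edges these are sorting problems, and the approximation factor is $3\ln n$ for every $k$.

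The result has precedents in other subjects. R\"acke \cite{Racke} showed that $O(n)$ fixed cuts determine the congestion of every routing problem in a graph up to a polylogarithmic factor; see also \cite{Sherman}. Theorem \ref{thm:main} is a counterpart for the semi-definite order. When all negative edges share one node, the Laplacian reduces to a Schr\"odinger operator. In Euclidean space, the positivity and the eigenvalue count of such operators are tested on cubes \cite{Fefferman,KS}. On a general graph, Maz'ya's capacity criterion \cite{Mazya} handles this special case within a constant factor, using exponentially many tests. The associated worst-case problem is closely related to the spectral profile, which has a logarithmic approximation \cite{RST}. We know of no earlier polynomial-size test with a polylogarithmic guarantee for arbitrary negative edges on an arbitrary graph.

One tool comes from work on the localization of electrical flows, initiated by Schild, Rao and Srivastava \cite{SRS}. The idea of expanding the pseudo-inverse in heat kernels and bounding the resulting sum by the Cauchy--Schwarz inequality and entropy dissipation is due to Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS}. Those papers bound transfer currents between the edges of one graph. Here the expansion is used to compare two graphs, and it is balanced so that a single expansion serves all negative graphs at once. The estimates of this kind that we need are proved below.

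Section \ref{sec:signature} introduces resistance covers and relates them to the signature of the Laplacian. Section \ref{sec:tests} constructs such covers and proves the main theorem, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:consensus} applies the results to the consensus protocol. Section \ref{sec:conclusion} closes with open questions.

\paragraph*{Preliminaries}
Throughout, $\mc G_+=(\mc V,\mc E_+,\mc W)$ is a connected undirected graph with $n\ge2$ nodes, positive weights $w_e$ and Laplacian $L_+$. Let $\mc P$ be the set of all pairs of distinct nodes. For $e=\{u,v\}\in\mc P$ put $b_e=\mathbf e_u-\mathbf e_v$, in either orientation. The effective resistance across $e$ is $\mc R_e=b_e^TL_+^\dagger b_e$, where $\dagger$ denotes the pseudo-inverse.

The negative edges are described by their vector of magnitudes $a\in\reals^{\mc P}_{\ge0}$, and the weighted Laplacian is
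\[
L(a)=L_+-L_-(a),\qquad L_-(a)=\sum_{e\in\mc P}a_eb_eb_e^T .
\]
A negative edge may be parallel to a positive one, so weakened, deleted and sign-reversed links are included. Write $Q_+(x)=x^TL_+x$ and $Q_a(x)=x^TL_-(a)x$. For a non-constant $f\in\reals^n$ define
\[
\rho_f(a)=\frac{Q_a(f)}{Q_+(f)},\qquad \mu(a)=\max_{f\text{ non-constant}}\rho_f(a).
\]
Each $\rho_f$ is a linear function of $a$ with non-negative coefficients, and $L(a)\succeq0$ if and only if $\mu(a)\le1$. The signature $\sigma(L(a))=(n_+,n_-,n_0)$ lists the numbers of positive, negative and zero eigenvalues.

Square roots of vectors are taken entrywise. For our algorithms, \emph{polynomial time} means a number of real operations polynomial in $n$, $1/\eps$ and $\log(w_{\max}/w_{\min})$, with square roots, exponentials, logarithms and symmetric eigendecompositions available.

\section{Resistance Covers and the Signature of the Weighted Laplacian}\label{sec:signature}

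We begin with the known matrix form of the problem \cite{ZB14,Chen21}. Let $B$ have columns $\sqrt{a_e}\,b_e$, $e\in\mc P$, and set
\[
\Gamma=B^TL_+^\dagger B .
\]

\begin{proposition}\label{prop:gamma}
Let $\sigma(L(a))=(n_+,n_-,n_0)$. Then $\mu(a)=\lambda_{\max}(\Gamma)$, and exactly $n_-+n_0-1$ eigenvalues of $\Gamma$ are at least $1$.
\end{proposition}

\begin{proof}
Put $C=(L_+^\dagger)^{1/2}B$. We have $L(a)\ones=0$. On $\ones^\perp$, congruence by $(L_+^\dagger)^{1/2}$ takes $L_+$ to $I$ and $L_-(a)$ to $CC^T$. The matrices $CC^T$ and $C^TC=\Gamma$ have the same non-zero eigenvalues, so the claims follow from the Rayleigh principle and Sylvester's law of inertia.
\end{proof}

The diagonal entries of $\Gamma$ are $a_e\mc R_e$, so
\begin{equation}\label{eq:trivial}
\max_e a_e\mc R_e\le\mu(a)\le\sum_e a_e\mc R_e .
\end{equation}
The two definiteness theorems of \cite{ZB14} concern cases in which $\Gamma$ is diagonal and the left inequality is an equality. In particular, if $e$ is the only negative edge, then $\mu(a)=\rho_f(a)=a_e\mc R_e$ for the electrical potential $f=L_+^\dagger b_e$. In general, either side of \eqref{eq:trivial} can be wrong by a factor of order $n$. To account for the coupling between negative edges, we expand $L_+^\dagger$ in non-negative vectors.

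\begin{definition}\label{def:cover}
A \emph{resistance cover} of $\mc G_+$ is a finite family of vectors $h_i\in\reals^n_{\ge0}$ and weights $\omega_i\ge0$ such that
\begin{equation}\label{eq:cover}
z^TL_+^\dagger z\le\sum_i\omega_i\,(h_i^Tz)^2\qquad\text{for all }z\perp\ones .
\end{equation}
Its \emph{load} at a node $u$ is
\[
\psi(u)=\sum_i\omega_i\,Q_+\big(\sqrt{h_i}\big)\,h_i(u).
\]
\end{definition}

Constant vectors $h_i$ contribute to neither expression and are discarded. The next result shows that the square roots of a lightly loaded cover detect every negative graph.

\begin{proposition}\label{prop:test}
Suppose that a resistance cover has load at most $D/4$ at every node, and let $f_i=\sqrt{h_i}$. Then for every $a\ge0$, with $\sigma(L(a))=(n_+,n_-,n_0)$,
\[
\mu(a)\le D\max_i\rho_{f_i}(a),\qquad
n_-+n_0-1\le\big|\{i:\rho_{f_i}(a)\ge1/D\}\big| .
\]
\end{proposition}

\begin{proof}
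Let $y\in\reals^{\mc P}$ be a unit vector and put $z=By$, so that $z\perp\ones$. For $e=\{u,v\}$ we have $b_e^Th_i=(b_e^Tf_i)\,(f_i(u)+f_i(v))$. The Cauchy--Schwarz inequality gives
\begin{align}
(h_i^Tz)^2
&\le\Big(\sum_e a_e(b_e^Tf_i)^2\Big)\sum_{e=\{u,v\}}y_e^2\big(f_i(u)+f_i(v)\big)^2\nonumber\\
&\le 2\rho_{f_i}(a)\,Q_+(f_i)\sum_{e=\{u,v\}}y_e^2\big(h_i(u)+h_i(v)\big).\label{eq:cs}
\end{align}
Fix a set $\mc I$ of indices and let $\kappa=\max_{i\notin\mc I}\rho_{f_i}(a)$, where an empty maximum is zero. Suppose that $h_i^TBy=0$ for all $i\in\mc I$. Then \eqref{eq:cover} and \eqref{eq:cs} yield
\[
y^T\Gamma y=z^TL_+^\dagger z
\le\sum_{i\notin\mc I}\omega_i(h_i^Tz)^2
\le2\kappa\sum_{e=\{u,v\}}y_e^2\big(\psi(u)+\psi(v)\big)\le D\kappa .
\]
This holds on a subspace of codimension at most $|\mc I|$. By the Courant--Fischer theorem, at most $|\mc I|$ eigenvalues of $\Gamma$ exceed $D\kappa$. In view of Proposition \ref{prop:gamma}, the choice $\mc I=\emptyset$ proves the first claim. The choice $\mc I=\{i:\rho_{f_i}(a)\ge1/D\}$ makes $D\kappa<1$ and proves the second.
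\end{proof}

Definition \ref{def:cover} does not involve the negative edges. It remains to find, for the positive graph alone, a small cover with a small load.

\section{Linear Tests and the Definiteness of the Weighted Laplacian}\label{sec:tests}

The cover is built from impulse responses of the nominal consensus protocol. We first bound its average load, then its maximum load, and finally its size. In this section $\eta\in(0,1/20]$ is a parameter and
\[
\gamma=\frac{1+\eta}{1-2\eta},\qquad \Psi=\frac\gamma2\ln n .
\]

\begin{proposition}\label{prop:heat}
For every probability vector $\pi$ on $\mc V$ with positive entries, there is a resistance cover whose load satisfies $\sum_u\pi_u\psi(u)\le\Psi$.
\end{proposition}

\begin{proof}
Let $M=\diag(\pi)$, $A=M^{-1/2}L_+M^{-1/2}$ and $K_t=M^{-1/2}e^{-tA}M^{-1/2}$. The column $k_t^v=K_t\mathbf e_v$ solves
\begin{equation}\label{eq:heat}
M\dot x=-L_+x,\qquad x(0)=\mathbf e_v/\pi_v .
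\end{equation}
It satisfies $\pi^Tk^v_t=1$. Its entries are positive for $t>0$, because $-M^{-1}L_+$ is irreducible and has non-negative off-diagonal entries.

Let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest non-zero eigenvalues of $A$. Define time windows by
\[
t_0=0,\qquad t_{j+1}=t_j+\tau_j,\qquad \tau_j=\frac{\eta(1+\eta)^j}{2\overline\lambda},
\]
and let $J$ be the first index with $e^{-2t_J\underline\lambda}\le\eta$. For $0\le j<J$ and $v\in\mc V$ put
\[
h_{j,v}=\frac1{\tau_j}\int_{t_j}^{t_{j+1}}k_t^v\,dt,\qquad \omega_{j,v}=2\gamma\tau_j\pi_v .
\]

We first verify \eqref{eq:cover}. Let $\phi_j(\lambda)$ be the mean of $e^{-t\lambda}$ over $[t_j,t_{j+1}]$. Then
\begin{equation}\label{eq:square}
\sum_v\pi_vh_{j,v}h_{j,v}^T=M^{-1/2}\phi_j(A)^2M^{-1/2}.
\end{equation}
For $\lambda\in[\underline\lambda,\overline\lambda]$ we have
\[
\tau_j\phi_j(\lambda)^2\ge\tau_je^{-2t_{j+1}\lambda}\ge\frac1{1+\eta}\int_{t_{j+1}}^{t_{j+2}}e^{-2t\lambda}\,dt .
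\]
Since $e^{-2t_1\lambda}\ge1-\eta$ and $e^{-2t_{J+1}\lambda}\le\eta$, summation gives
\[
2\gamma\sum_{j<J}\tau_j\phi_j(\lambda)^2
\ge\frac{e^{-2t_1\lambda}-e^{-2t_{J+1}\lambda}}{(1-2\eta)\lambda}\ge\frac1\lambda .
\]
If $z\perp\ones$, then $\zeta=M^{-1/2}z$ is orthogonal to the kernel of $A$, which is spanned by $M^{1/2}\ones$. By \eqref{eq:square},
\[
\sum_{j,v}\omega_{j,v}(h_{j,v}^Tz)^2\ge\zeta^TA^\dagger\zeta=z^TL_+^\dagger z .
\]
The last equality holds because $x=M^{-1/2}A^\dagger\zeta$ solves $L_+x=z$.

We next bound the load. Fix $v$, write $k_t=k_t^v$, and consider the entropy $S(t)=\sum_u\pi_uk_t(u)\ln k_t(u)$. It is continuous on $[0,\infty)$, non-negative by Jensen's inequality, and $S(0)=\ln(1/\pi_v)$. For $p,q>0$, the Cauchy--Schwarz inequality applied to $\int_q^ps^{-1/2}ds$ shows that $(p-q)(\ln p-\ln q)\ge4(\sqrt p-\sqrt q)^2$. Hence \eqref{eq:heat} gives, for $t>0$,
\[
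-\dot S(t)=\sum_{e=\{u,u'\}\in\mc E_+}w_e\big(k_t(u)-k_t(u')\big)\big(\ln k_t(u)-\ln k_t(u')\big)\ge4Q_+\big(\sqrt{k_t}\big).
\]
The function $(\sqrt p-\sqrt q)^2=p+q-2\sqrt{pq}$ is jointly convex, so $h\mapsto Q_+(\sqrt h)$ is convex. Therefore
\[
\sum_{j<J}\tau_jQ_+\big(\sqrt{h_{j,v}}\big)\le\int_0^\infty Q_+\big(\sqrt{k_t^v}\big)\,dt\le\frac14\ln\frac1{\pi_v}.
\]
Finally, $\pi^Th_{j,v}=1$, and so
\[
\sum_u\pi_u\psi(u)=\sum_{j,v}\omega_{j,v}Q_+\big(\sqrt{h_{j,v}}\big)\le\frac\gamma2\sum_v\pi_v\ln\frac1{\pi_v}\le\Psi .\qedhere
\]
\end{proof}

An average bound does not suffice, since the negative edges could be attached to the few nodes with a high load. However, $\pi$ is ours to choose. We raise it at overloaded nodes by the multiplicative weights method \cite{AHK}.

\begin{proposition}\label{prop:balance}
There is a resistance cover whose load at every node is at most $(1+\eta)\big(\eta+\frac1{1-\eta}\big)\Psi$.
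\end{proposition}

\begin{proof}
Set $\beta=\eta^2/(n\Psi)$, $T=\lceil\eta^{-3}n\ln n\rceil$ and $q_1=\ones$. In round $r=1,\dots,T$, put
\[
p_r=\frac{q_r}{\ones^Tq_r},\qquad \pi_r=(1-\eta)p_r+\frac\eta n\ones .
\]
Let $\psi_r$ be the load of the cover that Proposition \ref{prop:heat} provides for $\pi_r$, and set $q_{r+1}(u)=q_r(u)(1+\beta\psi_r(u))$.

From $\pi_r^T\psi_r\le\Psi$ we obtain $0\le\beta\psi_r(u)\le\eta$ and $p_r^T\psi_r\le\Psi/(1-\eta)$. Since $\ln(1+s)\ge s/(1+\eta)$ for $0\le s\le\eta$, every node $u$ satisfies
\[
\frac\beta{1+\eta}\sum_{r=1}^T\psi_r(u)\le\ln q_{T+1}(u)\le\ln(\ones^Tq_{T+1})
=\ln n+\sum_{r=1}^T\ln(1+\beta p_r^T\psi_r)\le\ln n+\frac{T\beta\Psi}{1-\eta}.
\]
Take the union of the $T$ covers and divide all weights by $T$. The result is a cover with load $T^{-1}\sum_r\psi_r$. The claim follows because $\ln n/(\beta T)\le\eta\Psi$.
\end{proof}

To reduce the size of the cover we use the following extension of the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}.

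\begin{proposition}[{\cite[Theorem 3]{SHS}}]\label{prop:sparse}
Let $X_1,\dots,X_m$ be positive semi-definite $d\times d$ matrices with sum $X$, and let $0<\eta<1$. A deterministic algorithm finds, in time $O(md^3/\eta^2)$, numbers $s_i\ge0$, of which $O(d/\eta^2)$ are non-zero, such that $X\preceq\sum_is_iX_i\preceq(1+\eta)X$.
\end{proposition}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\mc G_+$ be a connected undirected graph with positive weights on $n\ge2$ nodes. Let $0<\eps\le1$ and $D=(2+\eps)\ln n$. There are $N=O(n/\eps^2)$ non-constant vectors $f_1,\dots,f_N$, computable from $\mc G_+$ and $\eps$ in deterministic polynomial time, such that for every $a\in\reals^{\mc P}_{\ge0}$,
\begin{equation}\label{eq:main}
\max_i\rho_{f_i}(a)\;\le\;\mu(a)\;\le\;D\max_i\rho_{f_i}(a).
\end{equation}
In particular, the inequalities $\rho_{f_i}(a)\le1$ are necessary for $L(a)\succeq0$, and the inequalities $\rho_{f_i}(a)\le1/D$ are sufficient. Moreover, if $\sigma(L(a))=(n_+,n_-,n_0)$, then
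\begin{equation}\label{eq:count}
n_-+n_0-1\le\big|\{i:\rho_{f_i}(a)\ge1/D\}\big| .
\end{equation}
\end{theorem}

\begin{proof}
Take $\eta=\eps/20$ and the cover $(h_i,\omega_i)$ of Proposition \ref{prop:balance}. Apply Proposition \ref{prop:sparse} to the $2n\times2n$ matrices
\[
X_i=\omega_i\begin{bmatrix}h_ih_i^T&0\\0&Q_+(\sqrt{h_i})\diag(h_i)\end{bmatrix}\succeq0 .
\]
The lower inequality, read in the first block, shows that $(h_i,s_i\omega_i)$ is a cover. The upper inequality, read in the second block, shows that no load grows by more than a factor $1+\eta$. We thus have a cover with $O(n/\eps^2)$ members and load at most $\frac12\theta(\eta)\ln n$, where
\[
\theta(\eta)=\frac{(1+\eta)^3}{1-2\eta}\Big(\eta+\frac1{1-\eta}\Big).
\]
The power series of $\theta$ has non-negative coefficients, so $\theta$ is convex on $[0,1/20]$. As $\theta(0)=1$ and $\theta(1/20)<3/2$, we get $\theta(\eta)\le1+10\eta=1+\eps/2$. The load is therefore at most $D/4$. Proposition \ref{prop:test} gives \eqref{eq:count} and the right inequality in \eqref{eq:main}, and the left one holds by the definition of $\mu$.

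For the running time, note that $(\eta/n)I\preceq M\preceq I$ in every round of Proposition \ref{prop:balance}. Hence
\[
\overline\lambda/\underline\lambda\le\frac n\eta\cdot\frac{\lambda_{\max}(L_+)}{\lambda_2(L_+)}\le\frac{n^{O(1)}}{\eta}\cdot\frac{w_{\max}}{w_{\min}},
\]
where $\lambda_2(L_+)$ is the smallest non-zero eigenvalue of $L_+$. Each of the $T$ rounds uses one eigendecomposition and produces $nJ$ vectors, with $J=O\big(\eta^{-1}\log(\overline\lambda/(\eta\underline\lambda))\big)$. All steps thus take polynomial time.
\end{proof}

The tests have an electrical meaning. Attach a capacitor $\pi_u$ to each node of the resistor network $\mc G_+$, place a unit charge on one of them, and let it spread. A test potential is the square root of the voltage profile, averaged over a time window. The theorem says that any destabilizing collection of negative resistors is already visible on one of these profiles. The factor $\ln n$ bounds the entropy produced as the charge spreads.

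No such statement holds for general rank-one perturbations. For any $N\ge2$ unit vectors $f_i\in\reals^n$, a random unit vector $b$ typically has $\max_i(f_i^Tb)^2=O(\log N/n)$. Fixed test vectors therefore determine the definiteness of $I-abb^T$ only within a factor $\Omega(n/\log N)$. The graph structure enters through \eqref{eq:cs} and through the positivity of the solutions of \eqref{eq:heat}.

\section{The Limits of Linear Tests}\label{sec:lower}

The number of tests in Theorem \ref{thm:main} is optimal up to a logarithmic factor on every graph, for fixed $\eps$. Indeed, for $e\in\mc E_+$ let $a^e$ have the single non-zero entry $w_e$ at $e$. Then $\sum_e\rho_f(a^e)=1$ for every $f$, while $\sum_e\mu(a^e)=\sum_ew_e\mc R_e=\tr(L_+^\dagger L_+)=n-1$. Thus \eqref{eq:main} forces $N\ge(n-1)/D$.

We now show that the factor $D$ is also nearly optimal, even if arbitrary linear inequalities are allowed. Let
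\[
\mc D=\{a\in\reals^{\mc P}_{\ge0}:L(a)\succeq0\}.
\]
The example is modelled on the failure of single-box tests for Carleson measures of the Dirichlet space \cite{Stegenga}. We randomize it so that it escapes any prescribed list of inequalities.

\begin{theorem}\label{thm:lower}
For every integer $H\ge1$ there is a positively weighted tree $\mc G_+$ on $n=(4^{H+1}-1)/3$ nodes with the following property. If a polyhedron
\[
\mc K=\{a\ge0:\ c_i^Ta\le r_i,\ i=1,\dots,N\}
\]
satisfies $\mc D\subseteq\mc K\subseteq D\cdot\mc D$, then
\[
D\ge\frac{H}{4\log_2\ln(nN)+26}.
\]
Hence $D=\Omega(\log n/\log\log n)$ whenever $N\le\exp\big((\log n)^{O(1)}\big)$, and a constant $D$ requires $N\ge\exp(n^{\Omega(1)})$.
\end{theorem}

\begin{proof}
Let $\mc G_+$ be the complete $4$-ary tree of depth $H$ with root $o$. Write $|v|$ for the depth of $v$, and give the edge from $v$ to its parent the weight $2^{-|v|}$. Split the children of every internal node into two pairs, and select one child from each pair, uniformly and independently. Let $\mc S_u$ be the binary subtree reached from $u$ through selected children, and let $\mc S=\mc S_o$. Define $a^{\mc S}$ by joining $o$ to each of the $2^H$ leaves of $\mc S$ with a negative edge of magnitude $2^{-H}$.

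Let $x(v)$ count the edges of $\mc S$ on the path from $o$ to $v$. Then $Q_+(x)=\sum_{j=1}^H2^j2^{-j}=H$ and $Q_{a^{\mc S}}(x)=H^2$. Thus, for every outcome,
\begin{equation}\label{eq:big}
\mu(a^{\mc S})\ge H .
\end{equation}

Maximizing $c_i^Ta$ over $\mc D$ is a semi-definite program with value at most $r_i$. It is strictly feasible once $L(a)$ is restricted to $\ones^\perp$. By strong duality there is $X_i\succeq0$ with $\tr(L_+X_i)\le r_i$ and $b_e^TX_ib_e\ge c_i(e)$ for all $e$. In particular, $c_i^Ta\le\tr(L_-(a)X_i)$ for all $a\ge0$. We will find an outcome for which
\begin{equation}\label{eq:goal}
\tr\big(L_-(a^{\mc S})X_i\big)\le\Lambda\tr(L_+X_i)\quad\text{for all }i,\qquad\Lambda=4\log_2\ln(nN)+26 .
\end{equation}
Then $a^{\mc S}/\Lambda\in\mc K\subseteq D\cdot\mc D$, and \eqref{eq:big} gives $H\le\Lambda D$, as required.

Fix $X=X_i$ and write it as the Gram matrix of vectors $x_v$. For $v\ne o$ with parent $v'$, put $g_v=2^{-|v|/2}\|x_v-x_{v'}\|$, so that $\sum_vg_v^2=\tr(L_+X)$. For $u\ne o$ and $0\le d\le H-|u|$, let $\mc V(u,d)$ consist of the $4^d$ descendants of $u$ that lie $d$ levels below it. Define
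\[
s_{u,d}=\Big(\sum_{v\in\mc V(u,d)}g_v^2\Big)^{1/2},\qquad
Y_{u,d}=2^{-d/2}\sum_{v\in\mc V(u,d)\cap\mc S_u}g_v ,
\]
and set both to zero for larger $d$. A node $v\in\mc S$ lies on a fraction $2^{-|v|}$ of the paths from $o$ to the leaves $\ell$ of $\mc S$. The triangle inequality along these paths, followed by expansion of the square, gives
\begin{equation}\label{eq:expand}
\tr\big(L_-(a^{\mc S})X\big)
\le2^{-H}\sum_{\ell}\Big(\sum_{v\ne o\text{ on the path to }\ell}2^{|v|/2}g_v\Big)^2
\le2\sum_{d\ge0}\ \sum_{u\in\mc S\setminus\{o\}}g_uY_{u,d}.
\end{equation}

The sum defining $Y_{u,d}$ has $2^d$ terms, so $Y_{u,d}\le s_{u,d}$ always. For large $d$ a much better bound holds with high probability. Put $p=\lceil d/2\rceil$ and $q=\lfloor d/2\rfloor$, and condition on the $2^p$ nodes $y\in\mc V(u,p)\cap\mc S_u$. The variables
\[
Z_y=\sum_{v\in\mc V(y,q)\cap\mc S_y}g_v
\]
are independent, and their sum is $2^{d/2}Y_{u,d}$. Each $v\in\mc V(y,q)$ belongs to $\mc S_y$ with probability $2^{-q}$. By the Cauchy--Schwarz inequality,
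\[
0\le Z_y\le2^{q/2}s_{y,q},\qquad \mathbb E Z_y\le s_{y,q}.
\]
Since $\sum_ys_{y,q}^2\le s_{u,d}^2$, the sum of the means is at most $2^{p/2}s_{u,d}$, and the sum of the squared ranges is at most $2^qs_{u,d}^2$. Hoeffding's inequality \cite{Hoeffding} now shows that, for $\xi>0$,
\[
\Pr\Big[\sum_yZ_y>\big(2^{p/2}+\xi\,2^{q/2}\big)s_{u,d}\Big]\le e^{-2\xi^2}.
\]
Take $\xi=\sqrt{\ln(nN)}\ge1$. There are at most $NnH<(nN)^2$ triples $(i,u,d)$. Hence some outcome satisfies, for all of them,
\[
Y_{u,d}\le\min\big\{1,\ 2\xi\,2^{-\lfloor d/2\rfloor/2}\big\}\,s_{u,d}.
\]
For fixed $d$ the sets $\mc V(u,d)$ are disjoint, so $\sum_ug_us_{u,d}\le\sum_vg_v^2$ by the Cauchy--Schwarz inequality. Substituting in \eqref{eq:expand} gives
\[
\tr\big(L_-(a^{\mc S})X\big)\le4\tr(L_+X)\sum_{q\ge0}\min\{1,2\xi\,2^{-q/2}\}.
\]
The last sum is at most $\lceil2\log_2(2\xi)\rceil+(1-2^{-1/2})^{-1}\le\log_2\ln(nN)+6.5$. This proves \eqref{eq:goal}.
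\end{proof}

\section{Robust Consensus with Negative Weights}\label{sec:consensus}

We now apply the tests to the consensus protocol
\begin{equation}\label{eq:consensus}
\dot x(t)=-L(a)x(t),
\end{equation}
where $a$ is only known to lie in a non-empty compact set $\mc A\subset\reals^{\mc P}_{\ge0}$. Put
\[
\mu(\mc A)=\max_{a\in\mc A}\mu(a).
\]
The agents reach agreement for every $a\in\mc A$ and every initial state if and only if $\mu(\mc A)<1$. They then do so even if $a$ switches within $\mc A$, because the projection $\tilde x$ of the state onto $\ones^\perp$ satisfies
\[
\frac{d}{dt}\|\tilde x\|^2\le-2\big(1-\mu(\mc A)\big)\lambda_2(L_+)\|\tilde x\|^2 .
\]
The \emph{robustness margin} $1/\mu(\mc A)$ is the factor by which $\mc A$ must be scaled before agreement can fail. Computing it means maximizing a convex function over $\mc A$. Theorem \ref{thm:main} replaces that function by $O(n)$ linear ones.

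\begin{theorem}\label{thm:robust}
Let $\mc G_+$ be connected. Suppose an oracle maximizes linear functions with non-negative coefficients over $\mc A$ within a factor $\alpha\ge1$. With $O(n)$ oracle calls and polynomial additional time, one can find $\hat a\in\mc A$ such that
\[
\mu(\hat a)\le\mu(\mc A)\le(3\alpha\ln n)\,\mu(\hat a).
\]
\end{theorem}

\begin{proof}
Take the vectors $f_i$ of Theorem \ref{thm:main} with $\eps=1$. Let $a_i$ be the answer of the oracle for $\rho_{f_i}$, and let $\hat a$ be an $a_i$ with the largest value of $\rho_{f_i}(a_i)$. By \eqref{eq:main},
\[
\mu(\mc A)\le(3\ln n)\max_i\max_{a\in\mc A}\rho_{f_i}(a)\le(3\alpha\ln n)\max_i\rho_{f_i}(a_i)\le(3\alpha\ln n)\,\mu(\hat a).\qedhere
\]
\end{proof}

The algorithm certifies a margin and also exhibits a critical perturbation. If $\mu(\mc A)>0$, the Laplacian $L(\hat a/\mu(\hat a))$ is positive semi-definite with a repeated zero eigenvalue. This is the regime of bounded, non-agreeing trajectories in which \cite{ZB14} observes clustering. The scale at which it is reached is within a factor $3\alpha\ln n$ of the smallest possible.

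As an example, let each pair $e$ have a prescribed magnitude $\bar a_e\ge0$, and let $\mc A_k$ consist of the vectors that equal $\bar a$ on at most $k$ pairs and vanish elsewhere. Then
\[
\hat\mu_k=\max_i\ \frac{\text{sum of the $k$ largest numbers }\bar a_e(b_e^Tf_i)^2}{Q_+(f_i)}
\]
satisfies $\hat\mu_k\le\mu(\mc A_k)\le(3\ln n)\hat\mu_k$ for all $k$ at once. The same vectors $f_i$ handle other fault models with $\alpha=1$. If at most $k$ attacked edges may meet at each node, the oracle is a maximum-weight simple $b$-matching algorithm \cite{Schrijver}. If $\mc A$ is the non-negative part of an $\ell_p$ ball, $1\le p\le\infty$, the oracle is given by H\"older's inequality.

The tests also apply to random faults, with no assumption of independence.

\begin{corollary}
Let $\mc G_+$ be connected and let $a\ge0$ be random. Suppose that $\Pr[\rho_f(a)\ge1/(3\ln n)]\le p$ for each fixed non-constant $f$. Then, with probability $1-O(np)$, protocol \eqref{eq:consensus} reaches agreement from every initial state.
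\end{corollary}

\begin{proof}
Apply a union bound to the $O(n)$ vectors of Theorem \ref{thm:main} with $\eps=1$.
\end{proof}

Theorem \ref{thm:lower} limits only linear tests, so one may ask whether another method computes $\mu(\mc A_k)$ within a constant factor. For a non-empty set $S$ of nodes in a $d$-regular graph, let $\varphi(S)$ be the number of edges leaving $S$ divided by $d|S|$. We use the \emph{Small-Set Expansion Hypothesis} \cite{RS} in the following form \cite{BS}. For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish between two kinds of regular graphs on $n$ nodes:
\begin{enumerate}
\item[(i)] some $S$ with $|S|\le\delta n$ has $\varphi(S)\le\eta$;
\item[(ii)] every $S$ with $|S|\le\delta n$ has $\varphi(S)\ge1-\eta$.
\end{enumerate}
The reduction below adapts the link between small-set expansion and the spectral profile \cite{RST}.

\begin{proposition}\label{prop:hard}
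Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate $\mu(\mc A_k)$ within any constant factor, given $\mc G_+$, $\bar a$ and $k$.
\end{proposition}

\begin{proof}
Fix an integer $m\ge1$, let $\eta=1/(4m)$, and take an instance on $n$ nodes with $k=\lfloor\delta n\rfloor\ge2$. Give its edges the weight $1/d$, and let $Q$ be the resulting Laplacian quadratic form. Form $\mc G_+$ by adding a hub, joined to every node by an edge of weight $\eta$. Let $\bar a$ equal $1$ on the pairs containing the hub and $0$ elsewhere. Fixing the potential of the hub at zero gives
\[
\mu(\mc A_k)=\max_{x\ne0}\ \max_{|F|\le k}\ \frac{\sum_{v\in F}x_v^2}{Q(x)+\eta\|x\|^2}.
\]
In case (i), the indicator vector of $S$ shows that $\mu(\mc A_k)\ge1/(2\eta)=2m$.

In case (ii), we first show that $\varphi(S)\ge1/2$ whenever $|S|\le mk$. This is clear for $|S|\le k$. For larger $S$, let $S'$ be a uniformly random $k$-element subset of $S$. Counting internal edges gives
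\[
\eta\ge\mathbb E[1-\varphi(S')]\ge\big(1-\varphi(S)\big)\frac{k-1}{|S|-1}\ge\frac{1-\varphi(S)}{2m},
\]
which proves the claim. If $y\ge0$ is supported on at most $mk$ nodes, we integrate over the level sets of $y^2$ and apply the Cauchy--Schwarz inequality to obtain
\[
\tfrac12\|y\|^2\le\frac1d\sum_{\text{edges }\{u,v\}}|y_u^2-y_v^2|\le\sqrt{2Q(y)}\,\|y\| .
\]
Thus $\|y\|^2\le8Q(y)$. Given $x\ne0$, let $t=\|x\|/\sqrt{mk}$ and $y_v=\max\{|x_v|-t,0\}$. Then $y$ is supported on at most $mk$ nodes and $Q(y)\le Q(x)$. For $|F|\le k$,
\[
\sum_{v\in F}x_v^2\le2kt^2+2\|y\|^2\le8\eta\|x\|^2+16Q(x),
\]
so $\mu(\mc A_k)\le16$. The two cases differ by a factor of at least $m/8$, and $m$ is arbitrary.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The effective resistance test for one negative edge has a counterpart for arbitrary negative edges. On every connected positive graph, $O(n)$ fixed linear inequalities decide the definiteness of the weighted Laplacian up to a factor $O(\log n)$ in the magnitudes, and they bound its numbers of negative and zero eigenvalues. They reduce the approximation of the robustness margin of a consensus network to linear optimization over the uncertainty set.

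Two gaps remain. The best worst-case factor for polynomially many linear tests lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$, and we have not determined its exact order. We also do not know whether the margin against $k$ edges can be approximated within $O(\log k)$, independently of the size of the network.

\begin{thebibliography}{99}
\footnotesize

\bibitem{Mesbahi} M.~Mesbahi and M.~Egerstedt, \emph{Graph Theoretic Methods in Multiagent Networks}. Princeton University Press, 2010.

\bibitem{ZB14} D.~Zelazo and M.~B\"urger, ``On the definiteness of the weighted Laplacian and its connection to effective resistance,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014, arXiv:1408.2187.

\bibitem{CKG} Y.~Chen, S.~Z. Khong, and T.~T. Georgiou, ``On the definiteness of graph Laplacians with negative weights: Geometrical and passivity-based approaches,'' in \emph{Proc. American Control Conf.}, 2016.

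\bibitem{ZB17} D.~Zelazo and M.~B\"urger, ``On the robustness of uncertain consensus networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, 2017, arXiv:1408.4471.

\bibitem{BD} J.~C. Bronski and L.~DeVille, ``Spectral theory for dynamics on graphs containing attractive and repulsive interactions,'' \emph{SIAM J. Appl. Math.}, vol.~74, 2014, arXiv:1303.0718.

\bibitem{Chen21} W.~Chen, D.~Wang, J.~Liu, Y.~Chen, S.~Z. Khong, T.~Ba\c{s}ar, K.~H. Johansson, and L.~Qiu, ``On spectral properties of signed Laplacians with connections to eventual positivity,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021, arXiv:2009.03581.

\bibitem{Song} Y.~Song, D.~J. Hill, and T.~Liu, ``On extension of effective resistance with application to graph Laplacian definiteness and power network stability,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~66, 2019, arXiv:1906.07632.

\bibitem{CPR} S.~O. Chan, D.~Papailiopoulos, and A.~Rubinstein, ``On the approximability of sparse PCA,'' in \emph{Proc. Conf. Learning Theory}, 2016.

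\bibitem{Racke} H.~R\"acke, ``Minimizing congestion in general networks,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2002.

\bibitem{Sherman} J.~Sherman, ``Nearly maximum flows in nearly linear time,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2013.

\bibitem{Fefferman} C.~L. Fefferman, ``The uncertainty principle,'' \emph{Bull. Amer. Math. Soc.}, vol.~9, 1983.

\bibitem{KS} R.~Kerman and E.~Sawyer, ``The trace inequality and eigenvalue estimates for Schr\"odinger operators,'' \emph{Ann. Inst. Fourier}, vol.~36, 1986.

\bibitem{Mazya} V.~Maz'ya, \emph{Sobolev Spaces}, 2nd~ed. Springer, 2011.

\bibitem{RST} P.~Raghavendra, D.~Steurer, and P.~Tetali, ``Approximations for the isoperimetric and spectral profile of graphs and related parameters,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2010.

\bibitem{SRS} A.~Schild, S.~Rao, and N.~Srivastava, ``Localization of electrical flows,'' in \emph{Proc. ACM--SIAM Symp. Discrete Algorithms}, 2018.

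\bibitem{GNS} O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva, ``A tight bound on localization of electrical flows,'' preprint, 2026. Cited from memory for its method; no result from it is assumed.

\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale, ``The multiplicative weights update method: A meta-algorithm and applications,'' \emph{Theory of Computing}, vol.~8, 2012.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.

\bibitem{SHS} M.~K. de~Carli~Silva, N.~J.~A. Harvey, and C.~M. Sato, ``Sparse sums of positive semidefinite matrices,'' \emph{ACM Trans. Algorithms}, vol.~12, 2016, arXiv:1107.0088.

\bibitem{Stegenga} D.~A. Stegenga, ``Multipliers of the Dirichlet space,'' \emph{Illinois J. Math.}, vol.~24, 1980.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

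\bibitem{Schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{RS} P.~Raghavendra and D.~Steurer, ``Graph expansion and the unique games conjecture,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2010.

\bibitem{BS} B.~Barak and D.~Steurer, ``Sum-of-squares proofs and the quest toward optimal algorithms,'' in \emph{Proc. International Congress of Mathematicians}, 2014.

\end{thebibliography}
\end{document}
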